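\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Zp}{\mathbf{Z}_+}
\newcommand{\Var}{\mathrm{Var}}

\title{Birth-death processes with general catastrophes:\\ law, tail and optimal bounds for the first effective catastrophe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-explosive birth-death processes with catastrophes that arrive at a constant rate $\gamma$ and move the state according to an arbitrary kernel. The joint transform of the time and type of the first effective catastrophe, and all moments of this time, are expressed through the resolvent of the process without catastrophes. When the rate of ineffective catastrophes at state $n$ tends to zero as $n\to\infty$, we find all terms of the law that decay exponentially more slowly than $e^{-\gamma t}$. Under the same condition we bound the tail, at all times and from all initial states, in terms of its decay rate and the catastrophe rates alone. This bound is best possible when the ineffective rates are nonincreasing. When they are summable, we also obtain a lower bound for the coefficient of variation with an optimal constant.

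\medskip\noindent
AMS 2000 Subject Classification: Primary 60J27; Secondary 60J35, 60E15.
\end{abstract}

\section{Introduction}

Continuous-time Markov chains are the basic models for populations and queues, and birth-death processes are the most tractable among them; see Anderson~\cite{A1991} for the general theory. Sudden large losses are modelled by adding catastrophes to such a process.

Brockwell, Gani and Resnick~\cite{BGR1982} studied several laws for the size of a catastrophe. Pakes~\cite{P1997} and Economou and Fakinos~\cite{EF2003} related a chain with catastrophes to the chain without them. A catastrophe is called \emph{effective} if it changes the state. Di Crescenzo et al.~\cite{DGNR2008} found the Laplace transform, mean and variance of the first effective catastrophe time when every catastrophe leads to $0$. Li and Zhang~\cite{LZ2017} treated this time for bulk queues, and Kataria and Pote~\cite{KP2026} for time-changed processes, again with one type of catastrophe. The closest work to ours is Li~\cite{L2024}, where catastrophes lead to $0$ or to $1$. Its Theorems 3.2--3.4 give the joint transform of time and type, and the first two moments.

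Here we allow arbitrary catastrophes, and we pass from the transform to the distribution itself. The model is specified by the following $q$-matrix.

\begin{definition}\label{def1.1}
A Markov chain $\{N_t:t\geq0\}$ on $\Zp=\{0,1,2,\dots\}$ is a \emph{birth-death process with general catastrophes} if its $q$-matrix is $Q=\hat Q+Q_d$, where
\begin{equation}\label{eq1-1}
\hat q_{ik}=\begin{cases}\lambda_i,&k=i+1,\\ \mu_i,&k=i-1,\\ -(\lambda_i+\mu_i),&k=i,\\0,&\text{otherwise},\end{cases}
\qquad\qquad q^{(d)}_{ik}=c_{ik}-\gamma\delta_{ik}.
\end{equation}
Here $\lambda_i>0$ $(i\geq0)$, $\mu_0=0$, $\mu_i>0$ $(i\geq1)$, $c_{ik}\geq0$, and $\sum_kc_{ik}=\gamma\in(0,\infty)$ for every $i$. Throughout, $\hat Q$ is regular, that is, non-explosive.
\end{definition}

\begin{remark}\label{re1.1}
A catastrophe sends $i$ to $k$ with probability $c_{ik}/\gamma$. Thus
\[
a_n:=c_{nn}
\]
is the rate of ineffective catastrophes at $n$. If $c_{ik}=\alpha_k$ for all $i$, we speak of \emph{multi-type catastrophes}. In that case $a_n=\alpha_n$ and $\sum_na_n=\gamma$. The model of \cite{L2024} is $(\alpha_k)=(\alpha,\beta,0,0,\dots)$. Binomial catastrophes with survival probability $s<1$ have $a_n=\gamma s^n$. Catastrophes that are uniform on $\{0,\dots,n\}$ have $a_n=\gamma/(n+1)$. In all these examples $a_n\to0$.

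We write $\{\hat N_t\}$ for the $\hat Q$-process and $(\hat\pi_{j,n}(\lambda))$ for its resolvent. When $N_0=j$, we write $C_j$ for the time of the first effective catastrophe and $K_j$ for its type, meaning the state to which it leads.
\end{remark}

Sections 2 and 3 express the transform of $(C_j,K_j)$ and all moments of $C_j$ through $\hat\pi$. The formula is a quotient of explicit series if $\sum a_n<\infty$, and a monotone limit of such quotients in general. It contains the results of \cite{DGNR2008,L2024} quoted above.

Sections 4 and 5 assume $a_n\to0$. Section 4 finds the decay rate $\gamma-\theta$ of $P(C_j>t)$ and expands the law in exponentials. Section 5 contains our main estimates. Theorem~\ref{th5.1} shows that $C_j$ is stochastically smaller than the lifetime of a pure birth process built from $\gamma$, $\theta$ and the decreasing rearrangement $(a_n^*)$ of $(a_n)$. For $\theta=0$ it reads
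\begin{equation}\label{eq1-2}
P(C_j>t)\leq e^{-\gamma t}\sum_{r\geq0}a^*_0a_1^*\cdots a^*_{r-1}\frac{t^r}{r!}.
\end{equation}
If $(a_n)$ is nonincreasing, the bound cannot be lowered at any $t$. Theorem~\ref{th5.2} shows that, if $\sum a_n<\infty$, then
\begin{equation}\label{eq1-3}
\Var(C_j)\geq\frac{(E[C_j])^2}{\nu},\qquad \nu=1+\sum_n\frac{a_n}{2\gamma-a_n},
\end{equation}
and no larger function of $\nu$ can replace $1/\nu$. To our knowledge, both inequalities are new even in the two-type model.

The time $C_j$ is the lifetime of a birth-death process with killing, so work in several other areas is related. Quasi-stationarity under killing is studied by Coolen-Schrijner and van Doorn~\cite{CD2006}, van Doorn~\cite{D2012} and Fang and Mao~\cite{FM2024}. The leading term in Theorem~\ref{th4.2}(i) is of this known kind. Also, $e^{\gamma t}P(C_j>t)$ is the mean size of a catalytic branching process. When only finitely many $a_n$ are positive, the regimes in Theorem~\ref{th4.2} are those of Bulinskaya~\cite{B2015}. Corollary~\ref{cor5.1} shows that infinitely many types produce a different behaviour. Hsiau, Chen and Yao~\cite{HCY2021} compare killing times from different initial states. For absorption times of chains with $d$ transient states, He et al.~\cite{HHHT2019} proved stochastic domination by an Erlang law of order $d$, and Aldous and Shepp~\cite{AS1987} proved that the squared coefficient of variation is at least $1/d$. These two results are the closest predecessors of \eqref{eq1-2} and \eqref{eq1-3}, but they give no information on an infinite state space.

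\section{Transition function before an effective catastrophe}

We begin by relating the process observed before $C_j$ to $\{\hat N_t\}$. Put $A=\mathrm{diag}(a_n)$, $\tilde Q=\hat Q+A-\gamma I$, and
\[
h_{j,n}(t)=P_j(N_t=n,\ C_j>t),\qquad \phi_{j,n}(\lambda)=\int_0^\infty e^{-\lambda t}h_{j,n}(t)\,dt .
\]
We also use
\[
Y_t=\int_0^ta_{\hat N_s}\,ds,\qquad w_{j,n}(t)=E_j[e^{Y_t};\hat N_t=n],\qquad Z_j(t)=E_j[e^{Y_t}].
\]

\begin{lemma}\label{le2.1}
The function $(h_{j,n}(t))$ is the minimal $\tilde Q$-function, and
\begin{equation}\label{eq2-1}
h_{j,n}(t)=e^{-\gamma t}w_{j,n}(t),\qquad
e^{\gamma t}P(C_j>t)=Z_j(t)=1+\sum_na_n\int_0^tw_{j,n}(s)\,ds .
\end{equation}
Moreover $P(C_j\in dt,K_j=k)=d_{j,k}(t)\,dt$ and $P(C_j\in dt)=d_j(t)\,dt$ on $(0,\infty)$, where
\begin{equation}\label{eq2-2}
d_{j,k}(t)=\sum_{n\neq k}h_{j,n}(t)c_{nk},\qquad d_j(t)=\sum_nh_{j,n}(t)(\gamma-a_n).
\end{equation}
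\end{lemma}

\begin{proof}
Before $C_j$ the process moves as $\hat N$. At state $n$, effective catastrophes of type $k\neq n$ occur at rate $c_{nk}$, and their total rate is $\gamma-a_n$. Given the path of $\hat N$, the probability that none occurs in $[0,t]$ is therefore $e^{-\gamma t+Y_t}$. This gives every assertion except the last equality in \eqref{eq2-1}. That one follows by taking expectations in $e^{Y_t}=1+\int_0^ta_{\hat N_s}e^{Y_s}ds$.
\end{proof}

We next compute $\phi$ from $\hat\pi$. Fix $\lambda>0$ and put
\[
g_{j,n}=\hat\pi_{j,n}(\lambda+\gamma),\qquad \tau(k,l)=g_{k,k}-\frac{g_{k,l}\,g_{l,k}}{g_{l,l}}\quad(l\geq0),\qquad \tau(k,-1)=g_{k,k}.
\]
For $j\geq0$ and $n\geq-1$ define
\begin{align}
L_j(\lambda)&=1+\sum_{r\geq1}(-1)^r\sum_{0\leq k_1<\dots<k_r<j}\ \prod_{i=1}^ra_{k_i}\tau(k_i,k_{i+1}),\qquad k_{r+1}:=j,\label{eq2-3}\\
R_n(\lambda)&=1+\sum_{r\geq1}(-1)^r\sum_{n<k_1<\dots<k_r}\ \prod_{i=1}^ra_{k_i}\tau(k_i,k_{i-1}),\qquad k_0:=n.\label{eq2-4}
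\end{align}
These series are perturbation determinants. Their use for one-dimensional operators goes back to Jost and Pais~\cite{JP1951}.

\begin{theorem}\label{th2.1}
Let $\lambda>0$. If $\sum_ka_k<\infty$, then \eqref{eq2-4} converges absolutely,
\begin{equation}\label{eq2-5}
R_{-1}(\lambda)\geq\exp\Big(-\sum_ka_k\phi_{k,k}(\lambda)\Big)>0,
\end{equation}
and for all $j,n\geq0$,
\begin{equation}\label{eq2-6}
\phi_{j,n}(\lambda)=\hat\pi_{j,n}(\lambda+\gamma)\,\frac{L_{j\wedge n}(\lambda)\,R_{j\vee n}(\lambda)}{R_{-1}(\lambda)} .
\end{equation}
For arbitrary $(a_k)$, $\phi_{j,n}(\lambda)$ is the increasing limit, as $M\to\infty$, of the right side of \eqref{eq2-6} computed with $a_k1_{\{k\leq M\}}$ in place of $a_k$.
\end{theorem}

\begin{proof}
Suppose first that $(a_k)$ has finite support. Take $M$ larger than $j$, $n$ and all points of the support. Restrict $A$ to $[0,M]$, and let $T$ be the restriction of $(\lambda+\gamma)I-\hat Q$ to $[0,M]$. Write $T_J$ for the principal submatrix on $J$, with $\det T_\emptyset=1$.

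For $0\leq s\leq1$, the matrix $T-sA$ is strictly diagonally dominant. Its inverse is the resolvent at $\lambda$ of $\hat N$ killed at rate $\gamma-sa_k$ in state $k$ and on leaving $[0,M]$. Hence $T^{-1}\uparrow g$ and $(T-A)^{-1}\uparrow\phi(\lambda)$ entrywise as $M\to\infty$.

Since $T$ is tridiagonal, the cofactor formula gives, for $j\leq n$,
\[
(T^{-1})_{j,n}=\lambda_j\cdots\lambda_{n-1}\,\frac{\det T_{[0,j-1]}\,\det T_{[n+1,M]}}{\det T}.
\]
The entry $(T^{-1})_{n,j}$ has the same form with prefactor $\mu_{j+1}\cdots\mu_n$. The prefactors do not change when $T$ is replaced by $T-A$. Thus, for all $j,n$,
\begin{equation}\label{eq2-7}
((T-A)^{-1})_{j,n}=(T^{-1})_{j,n}\frac{D_{[0,(j\wedge n)-1]}\,D_{[(j\vee n)+1,M]}}{D_{[0,M]}},
\end{equation}
where, by multilinearity of the determinant,
\[
D_J:=\frac{\det(T-A)_J}{\det T_J}=\sum_{S\subset J}(-1)^{|S|}\,\frac{\det T_{J\setminus S}}{\det T_J}\prod_{k\in S}a_k .
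\]

Let $J=[k_0+1,M]$ and $S=\{k_1<\dots<k_r\}$, and delete the points of $S$ in increasing order. The $i$th deletion multiplies the determinant by the $(k_i,k_i)$ entry of the inverse of the current matrix. That matrix is block diagonal, and the block containing $k_i$ is $T_{[k_{i-1}+1,M]}$. The same block arises if only row and column $k_{i-1}$ are deleted from $T$. By the Schur complement formula, the factor is therefore
\[
(T^{-1})_{k_i,k_i}-\frac{(T^{-1})_{k_i,k_{i-1}}(T^{-1})_{k_{i-1},k_i}}{(T^{-1})_{k_{i-1},k_{i-1}}},
\]
where the second term is absent if $k_{i-1}=-1$. This factor is positive and tends to $\tau(k_i,k_{i-1})$. Hence $D_{[k_0+1,M]}\to R_{k_0}$. Deleting points in decreasing order shows in the same way that $D_{[0,j-1]}\to L_j$. Furthermore,
\[
\frac{d}{ds}\log\det(T-sA)=-\sum_ka_k((T-sA)^{-1})_{k,k}\geq-\sum_ka_k\phi_{k,k}(\lambda).
\]
Integration over $[0,1]$ and passage to the limit give \eqref{eq2-5}. Then \eqref{eq2-6} follows from \eqref{eq2-7}.

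For general $(a_k)$, apply this result to $a_k1_{\{k\leq M\}}$. By \eqref{eq2-1}, the corresponding resolvents increase to $\phi$. Since $0\leq\tau(k,l)\leq g_{k,k}\leq1/\gamma$, the series \eqref{eq2-4} is dominated termwise by the expansion of $\prod_k(1+a_k/\gamma)$. If $\sum a_k<\infty$, dominated convergence and $\phi_{k,k}(\lambda)\leq1/\lambda$ complete the proof.
\end{proof}

\section{Time and type of the first effective catastrophe}

Let $\Delta_{j,k}(\lambda)$ and $\Delta_j(\lambda)$ be the Laplace transforms of $d_{j,k}$ and $d_j$. With $\phi$ given by Theorem~\ref{th2.1}, put
\[
\Psi_j(\lambda)=\sum_na_n\phi_{j,n}(\lambda).
\]

\begin{theorem}\label{th3.1}
For $j,k\geq0$ and $\lambda>0$,
\begin{equation}\label{eq3-1}
\Delta_{j,k}(\lambda)=\sum_{n\neq k}\phi_{j,n}(\lambda)c_{nk},\qquad
\Delta_j(\lambda)=\frac{\gamma-\lambda\Psi_j(\lambda)}{\lambda+\gamma}.
\end{equation}
For multi-type catastrophes,
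\begin{equation}\label{eq3-2}
\Delta_{j,k}(\lambda)=\alpha_k\Big[\frac{1+\Psi_j(\lambda)}{\lambda+\gamma}-\phi_{j,k}(\lambda)\Big].
\end{equation}
In all cases $P(C_j<\infty,K_j=k)=\Delta_{j,k}(0+)$. For every integer $r\geq1$, as an identity in $(0,\infty]$,
\begin{equation}\label{eq3-3}
E[C_j^r]=\frac{r!}{\gamma^r}\Big[1+\sum_{i=0}^{r-1}\frac{(-\gamma)^i}{i!}\Psi_j^{(i)}(0+)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Transforming \eqref{eq2-1} gives
\begin{equation}\label{eq3-4}
\sum_n\phi_{j,n}(\lambda)=\int_0^\infty e^{-\lambda t}P(C_j>t)\,dt=\frac{1+\Psi_j(\lambda)}{\lambda+\gamma}.
\end{equation}
Together with \eqref{eq2-2}, this yields \eqref{eq3-1} and \eqref{eq3-2}. Now differentiate \eqref{eq3-4} $r-1$ times by Leibniz's rule and multiply by $r(-1)^{r-1}$. All resulting terms are nonnegative, because $\Psi_j$ is completely monotone. Letting $\lambda\downarrow0$ gives \eqref{eq3-3} by monotone convergence, and likewise the formula for the law of $K_j$.
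\end{proof}

\begin{remark}
For $(\alpha_k)=(\alpha,\beta,0,\dots)$ we have $\Psi_j=\alpha\phi_{j,0}+\beta\phi_{j,1}$ and
\[
R_{-1}=(1-\alpha g_{0,0})(1-\beta g_{1,1})-\alpha\beta g_{0,1}g_{1,0}.
\]
The function $H(\lambda)$ of \cite{L2024} equals $(\lambda+\gamma)R_{-1}(\lambda)$. Formulas \eqref{eq3-1} and \eqref{eq3-2} reduce to Theorem 3.3 there, and \eqref{eq3-3} with $r=1,2$ reduces to Theorem 3.4.
\end{remark}

\section{Tail of the first effective catastrophe time}

We now turn from transforms to the distribution. From here on we assume
\begin{equation}\label{eq4-1}
a_n\to0\quad\text{as }n\to\infty,\qquad (a_n)\not\equiv0 .
\end{equation}
If $(a_n)\equiv0$, then $C_j$ is simply exponential with rate $\gamma$.

Put $m_0=1$ and $m_n=\lambda_0\cdots\lambda_{n-1}/(\mu_1\cdots\mu_n)$. Define polynomials $U_n(x)$ recursively by
\[
U_0(x)=1,\qquad (\hat Q+A)U(x)=xU(x),
\]
and put $u_n=U_n(0)$. Summing the recursion at $x=0$ against $(m_n)$ gives
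\begin{equation}\label{eq4-2}
m_n\lambda_n(u_n-u_{n+1})=\sum_{k\leq n}m_ka_ku_k .
\end{equation}
Let $\sigma\leq\infty$ be the number of sign changes of $(u_n)$, zeros being ignored.

We use two standard facts. The first concerns orthogonal polynomials \cite{C1978}. The zeros $x_{M,1}>\dots>x_{M,M}$ of $U_M$ are the eigenvalues of the restriction $J_M$ of $\hat Q+A$ to $[0,M-1]$. Each $x_{M,i}$ increases strictly with $M$. By Sturm's theorem, the number of positive zeros equals the number of sign changes of $u_0,\dots,u_M$. Put
\[
\theta_i=\lim_{M\to\infty}x_{M,i},\qquad \theta=\max(\theta_1,0).
\]

The second fact concerns the minimal process of a symmetrizable $q$-matrix \cite{KL2012}. On $\ell^2(m)$ we have $(w_{j,n}(t))=e^{t\mathcal L}$, where $\mathcal L$ is self-adjoint and acts on its domain as the matrix $\hat Q+A$. Its quadratic form is the closure of
\[
-\sum_nm_n\lambda_n(f_{n+1}-f_n)^2+\sum_nm_na_nf_n^2,\qquad f\text{ finitely supported}.
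\]

\begin{lemma}\label{le4.1}
Assume \eqref{eq4-1}. Exactly $\sigma$ of the numbers $\theta_i$ are positive. They form the spectrum of $\mathcal L$ in $(0,\infty)$, and each is a simple eigenvalue with eigenvector $U(\theta_i)$. For $\varepsilon\geq0$, at most $\#\{n:a_n>\varepsilon\}$ of them exceed $\varepsilon$. Moreover $\theta<\gamma$, and $U_n(x)>0$ for all $n\geq0$ and $x\geq\theta$.
\end{lemma}

\begin{proof}
The operator $\mathcal L-A$ is nonpositive and $A$ is compact. So the positive spectrum of $\mathcal L$ consists of isolated eigenvalues. An eigenvector solves the recursion, hence is a multiple of $U(x)$. The finitely supported sequences form a core for the form, so the min-max principle identifies the positive eigenvalues with the positive $\theta_i$. It also gives the bound on the number exceeding $\varepsilon$. Sturm's theorem gives the total number $\sigma$.

The polynomial $U_n$ has a positive leading coefficient and no zero in $[\theta_1,\infty)$, so it is positive there. Finally, if $\theta>0$, then
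\[
\theta\sum_nm_nU_n(\theta)^2\leq\sum_nm_na_nU_n(\theta)^2<\gamma\sum_nm_nU_n(\theta)^2 . \qedhere
\]
\end{proof}

For $\theta_i>0$, put $\rho_{i,n}=m_nU_n(\theta_i)/\sum_km_kU_k(\theta_i)^2$. The spectral theorem alone does not determine $P(C_j>t)$, since constants need not belong to $\ell^2(m)$. The next theorem supplies the required expansion in $\ell^1$.

\begin{theorem}\label{th4.1}
Assume \eqref{eq4-1}. Then $\sum_n|\rho_{i,n}|<\infty$ whenever $\theta_i>0$. For each $j\geq0$ and $\varepsilon>0$,
\begin{equation}\label{eq4-3}
\sum_n\Big|h_{j,n}(t)-\sum_{i:\,\theta_i>\varepsilon}e^{-(\gamma-\theta_i)t}\,U_j(\theta_i)\rho_{i,n}\Big|=O\big((1+t)e^{-(\gamma-\varepsilon)t}\big).
\end{equation}
If $(a_n)$ has finite support, $\varepsilon=0$ is also allowed.
\end{theorem}

Summing over $n$ and using \eqref{eq2-2}, we obtain expansions of $P(C_j>t)$, $d_j(t)$ and $d_{j,k}(t)$ with the same remainder.

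\begin{proof}
The set $S=\{n:a_n>\varepsilon\}$ is finite. Define $w^\circ$ and $\mathcal L^\circ$ like $w$ and $\mathcal L$, with $a_n1_{\{n\notin S\}}$ in place of $a_n$. Then $\sum_nw^\circ_{k,n}(t)\leq e^{\varepsilon t}$ and $\mathcal L^\circ\leq\varepsilon$. Duhamel's formula reads
\begin{equation}\label{eq4-4}
w_{j,n}(t)=w^\circ_{j,n}(t)+\sum_{k\in S}a_k\int_0^tw_{j,k}(t-s)\,w^\circ_{k,n}(s)\,ds .
\end{equation}
For $\theta_i>\varepsilon$, the eigenvalue equation can be written as $U(\theta_i)=(\theta_i-\mathcal L^\circ)^{-1}A1_SU(\theta_i)$. Since $m_nw^\circ_{n,k}=m_kw^\circ_{k,n}$, this becomes
\begin{equation}\label{eq4-5}
\rho_{i,n}=\sum_{k\in S}a_k\rho_{i,k}\int_0^\infty e^{-\theta_is}w^\circ_{k,n}(s)\,ds .
\end{equation}
The right side is absolutely summable in $n$, which proves the first assertion.

By Lemma~\ref{le4.1} and the spectral theorem, for each $k\in S$,
\[
w_{j,k}(t)=\sum_{\theta_i>\varepsilon}e^{\theta_it}U_j(\theta_i)\rho_{i,k}+O(e^{\varepsilon t}).
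\]
Insert this into \eqref{eq4-4}. The remainders and $w^\circ_{j,\cdot}(t)$ together have $\ell^1$ norm $O((1+t)e^{\varepsilon t})$. The $i$th main term is $e^{\theta_it}U_j(\theta_i)$ times the right side of \eqref{eq4-5}, with the integral stopped at $t$. Extending that integral to infinity changes the term by $O(e^{\varepsilon t})$ in $\ell^1$. Multiplication by $e^{-\gamma t}$ gives \eqref{eq4-3}.
\end{proof}

\begin{remark}\label{re4.1}
Taking $\theta<\varepsilon<\gamma$ shows that all moments of $C_j$ are finite under \eqref{eq4-1}. Also $w_{k,k}(t)\leq e^{\theta t}$, so $\phi_{k,k}(0)\leq1/(\gamma-\theta)$. Hence, if $\sum a_k<\infty$, both \eqref{eq2-5} and \eqref{eq2-6} extend to $\lambda=0$ by continuity.
\end{remark}

The sequence $(u_n)$, which is computed from the rates by \eqref{eq4-2}, decides the form of the tail.

\begin{theorem}\label{th4.2}
Assume \eqref{eq4-1}, fix $j$, and let $t\to\infty$.

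{\rm(i)} If $(u_n)$ changes sign, then $\theta>0$ and
\[
P(C_j>t)\sim U_j(\theta)\frac{\sum_nm_nU_n(\theta)}{\sum_nm_nU_n(\theta)^2}\,e^{-(\gamma-\theta)t},\qquad \frac{d_j(t)}{P(C_j>t)}\to\gamma-\theta .
\]

{\rm(ii)} Otherwise $\theta=0$, and $(u_n)$ is positive and nonincreasing with a limit $u_\infty\geq0$. In this case $P(C_j>t)=e^{-\gamma t+o(t)}$ and
\[
e^{\gamma t}P(C_j>t)\uparrow\frac{u_j}{u_\infty}\leq\infty,\qquad \frac{d_j(t)}{P(C_j>t)}\to\gamma .
\]
For multi-type catastrophes, also $d_{j,k}(t)/P(C_j>t)\to\alpha_k$.

{\rm(iii)} In case {\rm(ii)}, suppose that $u_\infty=0$ and $B:=\sum_km_ka_ku_k<\infty$. Then
\[
e^{\gamma t}P(C_j>t)\sim Bu_j\int_0^tw_{0,0}(s)\,ds,\qquad
\frac{e^{\gamma t}P(C_j>t)}{t}\to\frac{Bu_j}{\sum_nm_nu_n^2},
\]
where the last limit is $0$ if the series diverges.
\end{theorem}

\begin{proof}
(i) The first assertion follows from Lemma~\ref{le4.1} and Theorem~\ref{th4.1}. The same theorem shows that $e^{(\gamma-\theta)t}d_j(t)$ converges. Integration over $(t,\infty)$ identifies its limit.

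(ii) If $u_n=0$, the recursion forces $u_{n-1}u_{n+1}<0$. So all $u_n$ are positive, and \eqref{eq4-2} shows that they are nonincreasing. Lemma~\ref{le4.1} gives $\theta=0$, and Theorem~\ref{th4.1} gives $1\leq Z_j(t)\leq e^{o(t)}$.

Let $T_M$ be the hitting time of $M>j$ by $\hat N$. The eigenvalues of $J_M$ are negative. The vector $-J_M(u_0,\dots,u_{M-1})^{\mathsf T}$ has last entry $\lambda_{M-1}u_M$ and all other entries zero. Therefore
\[
E_j[e^{Y_{T_M}}]=\lambda_{M-1}\int_0^\infty(e^{tJ_M})_{j,M-1}\,dt=\lambda_{M-1}((-J_M)^{-1})_{j,M-1}=\frac{u_j}{u_M}.
\]
Regularity gives $T_M\uparrow\infty$. Hence $Z_j(t)\uparrow E_j[e^{Y_\infty}]=u_j/u_\infty$.

Put $p^u_{j,n}(t)=w_{j,n}(t)u_n/u_j$. Conjugating $J_M$ by $\mathrm{diag}(u_n)$ and letting $M\to\infty$ shows that $p^u$ is the minimal transition function with birth rates $\lambda_nu_{n+1}/u_n$ and death rates $\mu_nu_{n-1}/u_n$. In particular $w_{j,n}(t)\leq u_j/u_n$.

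We claim that $w_{j,n}(t)/Z_j(t)\to0$ for each $n$. If $u_\infty=0$, this follows from $Z_j(t)\to\infty$. If $u_\infty>0$, then $e^{Y_\infty}$ is integrable. As $(a_n)\not\equiv0$, the process $\hat N$ must then be transient, and $w_{j,n}(t)\leq E_j[e^{Y_\infty};\hat N_t=n]\to0$. This proves the claim. The assertions on densities now follow from \eqref{eq2-2} and $a_n\to0$.

(iii) The chain $p^u$ has reversible measure $(m_nu_n^2)$. It is recurrent, because \eqref{eq4-2} gives
\[
\sum_n\frac1{m_n\lambda_nu_nu_{n+1}}\geq\frac1B\sum_n\Big(\frac1{u_{n+1}}-\frac1{u_n}\Big)=\infty .
\]
Put $\Gamma_{k,j}(t)=\int_0^tp^u_{k,j}(s)\,ds$. By recurrence and the strong Markov property at the hitting time of $j$, we have $\Gamma_{k,j}\leq\Gamma_{j,j}$ and $\Gamma_{k,j}\sim\Gamma_{j,j}\to\infty$. Reversibility, \eqref{eq2-1} and dominated convergence yield
\[
Z_j(t)=1+\frac1{m_ju_j}\sum_km_ka_ku_k\Gamma_{k,j}(t)\sim\frac{B\,\Gamma_{j,j}(t)}{m_ju_j}.
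\]
Now $\Gamma_{j,j}\sim\Gamma_{0,j}=m_ju_j^2\Gamma_{j,0}\sim m_ju_j^2\Gamma_{0,0}$. Finally, $w_{0,0}(t)=p^u_{0,0}(t)\to1/\sum_nm_nu_n^2$.
\end{proof}

The condition $B<\infty$ is automatic when $(a_n)$ has finite support. When $u_\infty=0$ and $B=\infty$, we do not obtain an asymptotic equivalent. The next section bounds the factor $e^{o(t)}$ in that case.

\section{Optimal bounds for the tail and the variance}

Let $a_0^*\geq a_1^*\geq\cdots$ be the largest, second largest, \dots\ terms of $(a_n)$, counted with multiplicity. For $x\geq0$ put
\[
b_r=a_r^*-x,\qquad p=\#\{n:a_n>x\}.
\]
If $p<\infty$, then $b_p\leq0$. In that case let $\xi_0(t)=e^{b_pt}$ and $\xi_r(t)=\int_0^t\xi_{r-1}(s)\,ds$, and define
\begin{equation}\label{eq5-1}
F_x(t)=\sum_{0\leq r<p}b_0\cdots b_{r-1}\frac{t^r}{r!}+b_0\cdots b_{p-1}\,\xi_p(t).
\end{equation}
Empty products equal $1$. If $p=\infty$, which can happen only for $x=0$, the last term is omitted. In either case $F_0$ is the series in \eqref{eq1-2}.

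Consider the pure birth process started at $0$ which, in state $r$, has birth rate $\max(b_r,0)$ and killing rate $\gamma-a_r^*$. It leaves each state $r<p$ at total rate $\gamma-x$. Summing over its position at time $t$ shows that its survival function is $e^{-(\gamma-x)t}F_x(t)$.

\begin{theorem}\label{th5.1}
Assume \eqref{eq4-1}.

{\rm(i)} For every $x\geq\theta$, and in particular for $x=\theta$,
\begin{equation}\label{eq5-2}
P(C_j>t)\leq e^{-(\gamma-x)t}F_x(t),\qquad j\geq0,\ t\geq0 .
\end{equation}

{\rm(ii)} Fix the catastrophe rates, with $(a_n)$ nonincreasing, and fix $x\geq0$. For every $t$, the right side of \eqref{eq5-2} is the supremum of $P(C_0>t)$ over all regular $\hat Q$ of the form \eqref{eq1-1} for which $\theta\leq x$.

{\rm(iii)} Let $(a_n)$ be nonincreasing and strictly positive, and let $\mathcal T\subset(0,\infty)$ be unbounded. Then there is a single such $\hat Q$ for which $\theta=0$ and
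\[
\limsup_{t\to\infty,\ t\in\mathcal T}\frac{\log\big(e^{\gamma t}P(C_0>t)\big)}{\log F_0(t)}=1 .
\]
\end{theorem}

\begin{proof}
(i) Put $\Omega=\hat Q+A-xI$ and $b(n)=a_n-x$. By Lemma~\ref{le4.1}, the vector $v=U(x)$ satisfies
\begin{equation}\label{eq5-3}
v>0,\qquad \Omega v\leq0 .
\end{equation}
We use no other property of $v$. If $p=\infty$, replace $a_n$ by $a_n1_{\{n\leq M\}}$. This preserves \eqref{eq5-3} and does not increase $F_0$, while the corresponding functions $Z_j$ increase to the original ones as $M\to\infty$. So we may assume $p<\infty$. We shall construct a supersolution of the backward equation from truncations of $v$.

List the states with $b(n)>0$ as $n_1,\dots,n_p$, in such an order that $y_l:=v_{n_l}$ is nondecreasing. At all other states $b(n)\leq b_p\leq0$. For $0\leq r\leq l\leq p$, let $P_{l,r}$ be the product of the $r$ largest of $b(n_1),\dots,b(n_l)$. Define
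\[
V_l(t)=\sum_{0\leq r<l}P_{l,r}\frac{t^r}{r!}+P_{l,l}\,\xi_l(t),\qquad 0\leq l\leq p .
\]
Then $V_l(0)=1$, $V_0'=b_pV_0$ and $V_p=F_x$. We have $0\leq\xi_r(t)\leq t^r/r!$ and $P_{l-1,r}\leq P_{l,r}$. Also $b(n_k)P_{k-1,r}\leq P_{l,r+1}$ for $r<k\leq l$, since the left side is a product of $r+1$ of the numbers $b(n_1),\dots,b(n_l)$. Comparing term by term, we get
\begin{equation}\label{eq5-4}
0<V_0\leq V_1\leq\dots\leq V_p,\qquad V_l'\geq b(n_k)V_{k-1}\quad(1\leq k\leq l\leq p).
\end{equation}

Put $\chi_0\equiv1$, $\chi_l(n)=\min(v_n/y_l,1)$ for $1\leq l\leq p$, and $\chi_{p+1}\equiv0$. These functions decrease with $l$. With $V_{-1}=0$, let
\begin{equation}\label{eq5-5}
f_t=\sum_{l=0}^p\big(V_l(t)-V_{l-1}(t)\big)\chi_l=\sum_{l=0}^pV_l(t)\,(\chi_l-\chi_{l+1}).
\end{equation}
The second expression shows that $f_t(n)$ is a convex combination of the $V_l(t)$, with weights independent of $t$. Thus $f_0\equiv1$ and $0<f_t\leq F_x(t)$.

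We claim that $\partial_tf_t\geq\Omega f_t$. Recall that the off-diagonal entries of $\Omega$ are nonnegative. If $l\geq1$ and $v_n\leq y_l$, then $\chi_l\leq v/y_l$ with equality at $n$, so $(\Omega\chi_l)(n)\leq0$ by \eqref{eq5-3}. If $l=0$ or $v_n>y_l$, then $\chi_l\leq1$ with equality at $n$, so $(\Omega\chi_l)(n)\leq b(n)$. The coefficients in the first expression in \eqref{eq5-5} are nonnegative. Hence
\[
(\Omega f_t)(n)\leq b(n)V_{l(n)}(t),\qquad l(n):=\#\{1\leq l\leq p:\ y_l<v_n\}.
\]

Suppose first that $n=n_k$. Then $l(n)\leq k-1$, so $(\Omega f_t)(n)\leq b(n_k)V_{k-1}$. Also $\chi_l(n)=1$ for $l\leq k$, so $\partial_tf_t(n)$ is a convex combination of $V_k',\dots,V_p'$. The claim at $n$ follows from \eqref{eq5-4}. At any other state $n$,
\[
(\Omega f_t)(n)\leq b_pV_0=V_0'=\min_lV_l'\leq\partial_tf_t(n),
\]
because $V_0'\leq0\leq V_l'$ for $l\geq1$. This proves the claim.

Consequently $\tilde f_t=e^{-(\gamma-x)t}f_t$ satisfies $\partial_t\tilde f_t\geq\tilde Q\tilde f_t$. In integrated form,
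\[
\tilde f_t(n)\geq e^{\tilde q_{nn}t}+\int_0^te^{\tilde q_{nn}(t-s)}\sum_{k\neq n}\tilde q_{nk}\tilde f_s(k)\,ds .
\]
By Lemma~\ref{le2.1}, $P(C_n>t)$ is the increasing limit of the iterates of the right side, started from the zero function. Induction gives $P(C_n>t)\leq\tilde f_t(n)$, which proves \eqref{eq5-2}.

(ii) For numbers $\varepsilon_n\in(0,1]$ choose
\begin{equation}\label{eq5-6}
\lambda_n=\max(a_n-x,0)+\varepsilon_n,\qquad \eta_n=\frac{\varepsilon_n}{2\lambda_n},\qquad \mu_n=\frac{\varepsilon_n\eta_{n-1}}2\quad(n\geq1).
\end{equation}
These rates are bounded, so $\hat Q$ is regular, and $\mu_n\leq\varepsilon_n$. For $v_n=\eta_0\cdots\eta_{n-1}$ we have
\[
\frac{(\Omega v)_n}{v_n}\leq\frac{\varepsilon_n}2+\frac{\varepsilon_n}2-\lambda_n+a_n-x\leq0 .
\]
By the Perron--Frobenius theorem, the largest eigenvalue of each $J_M$ is at most $x$. Thus $\theta\leq x$.

Now take $\varepsilon_n\equiv\varepsilon\downarrow0$. Since $a_n=a_n^*$, the matrix $\tilde Q$ converges, in the operator norm on $\ell^\infty$, to the $q$-matrix of the pure birth process described before the theorem. The survival probabilities therefore converge to $e^{-(\gamma-x)t}F_x(t)$.

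(iii) Use \eqref{eq5-6} with $x=0$ and a nonincreasing sequence $(\varepsilon_n)$, so that $\theta=0$. The $n$th diagonal entry of $\hat Q+A$ is at least $-2\varepsilon_n$, and $\lambda_n\geq a_n$. Keeping only paths without deaths gives
\[
w_{k,k+r}(t)\geq e^{-2\varepsilon_kt}\,a_k\cdots a_{k+r-1}\frac{t^r}{r!}.
\]
Hence, for $t\geq1$,
\begin{equation}\label{eq5-7}
Z_0(t)\geq w_{0,k}(1)Z_k(t-1)\geq e^{-2-2\varepsilon_kt}\,\frac{F_0^{(k)}(t-1)}{k!}.
\end{equation}

Fix $k$. Taylor's formula and the inequality $F_0^{(k+1)}\leq\gamma F_0^{(k)}$ give
\[
F_0(t)\leq O(t^k)+e^\gamma t^kF_0^{(k)}(t-1).
\]
Also $\log F_0(t)/\log t\to\infty$, because all coefficients of $F_0$ are positive. We can therefore choose increasing times $t_k\in\mathcal T$, with $t_k\geq k$, such that
\[
\log\big(e^{-4}F_0^{(k)}(t_k-1)/k!\big)\geq(1-1/k)\log F_0(t_k),\qquad k\geq1 .
\]
This choice does not involve $(\varepsilon_n)$. Set $\varepsilon_0=1$ and $\varepsilon_k=1/t_k$. By \eqref{eq5-7} the upper limit in (iii) is at least $1$, and by (i) it is at most $1$.
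\end{proof}

\begin{remark}
In part (i), the birth-death structure served only to produce $v$. The bound \eqref{eq5-2} thus holds for every regular $q$-matrix $\hat Q$ on $\Zp$ for which \eqref{eq5-3} has a solution.
\end{remark}

With finitely many types and $\theta=0$, Theorem~\ref{th4.2} gives $e^{\gamma t}P(C_j>t)=O(t)$. With infinitely many types this factor can be much larger.

\begin{corollary}\label{cor5.1}
For multi-type catastrophes with $\theta=0$,
\[
\sup_jP(C_j>t)\leq e^{-\gamma t+2\sqrt{\gamma t}}\quad(t\geq0),\qquad \sup_jP(C_j>t)=e^{-\gamma t+o(\sqrt t)}\quad(t\to\infty).
\]
Conversely, let $\gamma>0$ and $\omega(t)=o(\sqrt t)$. Then there is a multi-type model with $\theta=0$ in which $P(C_0>t)\geq e^{-\gamma t+\omega(t)}$ for arbitrarily large $t$.
\end{corollary}

\begin{proof}
The sequence $(a_r^*)$ is nonincreasing with sum $\gamma$. So $ra^*_{r-1}\leq\gamma$ and $ra^*_{r-1}\to0$. The first fact gives $F_0(t)\leq\sum_r(\gamma t)^r/(r!)^2\leq e^{2\sqrt{\gamma t}}$. The second gives $F_0(t)=O(e^{2\sqrt{\varepsilon t}})$ for every $\varepsilon>0$. Now use $1\leq Z_j\leq F_0$.

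For the converse, choose integers $r_i\geq i$ so large that $r_i\geq2\omega(s_i)$, where $s_i=e\,2^ir_i^2/\gamma$. This is possible because $\omega(t)=o(\sqrt t)$. Put
\[
\alpha_n=\gamma\sum_{i\geq1}\frac{2^{-i}}{r_i}1_{\{n<r_i\}}.
\]
This sequence is positive, nonincreasing and has sum $\gamma$. The term $r=r_i$ of the series $F_0$ gives
\[
F_0(s_i)\geq\big(\gamma2^{-i}s_i/r_i^2\big)^{r_i}=e^{r_i}\geq e^{2\omega(s_i)} .
\]
Apply Theorem~\ref{th5.1}(iii) with $\mathcal T=\{s_i:i\geq1\}$.
\end{proof}

We next ask how concentrated $C_j$ can be. Ordering the states by their expected remaining reward, as in the proof below, is a device from the work of Aldous and Shepp~\cite{AS1987} and O'Cinneide~\cite{O1991} on phase-type laws.

\begin{theorem}\label{th5.2}
Suppose that $0<\sum_na_n<\infty$, and let $\nu$ be as in \eqref{eq1-3}. For every $j\geq0$,
\begin{equation}\label{eq5-8}
\Var(C_j)\geq\frac1{\gamma^2}+\frac{(E[C_j]-1/\gamma)^2}{\nu-1}\geq\frac{(E[C_j])^2}{\nu}.
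\end{equation}
For each real $\nu>1$, the infimum of $\Var(C_0)/(E[C_0])^2$ over all models with this value of $\nu$ is $1/\nu$. The infimum over all multi-type models is $1/2$.
\end{theorem}

\begin{proof}
Put
\[
r_n=\frac{a_n}{\gamma}\in[0,1],\qquad z_n=\phi_{j,n}(0),\qquad \psi_n=\sum_k\phi_{n,k}(0)r_k=E_n\int_0^{C_n}r_{N_t}\,dt .
\]
Then $\Psi_j(0)=\gamma\psi_j$, and the resolvent equation gives $-\Psi_j'(0+)=\gamma\sum_nz_n\psi_n$. These quantities are finite by Remark~\ref{re4.1}. From \eqref{eq3-3},
\begin{equation}\label{eq5-9}
E[C_j]=\frac1\gamma+\psi_j,\qquad \Var(C_j)=\frac1{\gamma^2}-\psi_j^2+2\sum_nz_n\psi_n .
\end{equation}

Apply the strong Markov property at the first entrance into $\{k:\psi_k\leq\psi_n\}$. The expected integral of $r_{N_t}$ from that time until $C_j$ is at most $\psi_n$. Therefore
\[
\psi_n\geq\sum_{k:\,\psi_k\leq\psi_n}r_kz_k\geq r_nz_n .
\]
Multiply the first inequality by $2r_nz_n$ and sum over $n$. Each unordered pair of distinct states occurs at least once, and $\sum_nr_nz_n=\psi_j$. So
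\[
2\sum_nr_nz_n\psi_n\geq\psi_j^2+\sum_nr_n^2z_n^2 .
\]
The bound $\psi_n\geq r_nz_n$ also gives $2\sum_n(1-r_n)z_n\psi_n\geq2\sum_nr_n(1-r_n)z_n^2$. Adding these inequalities and using \eqref{eq5-9}, we obtain
\[
\Var(C_j)\geq\frac1{\gamma^2}+\sum_nr_n(2-r_n)z_n^2 .
\]
Since $\nu-1=\sum_nr_n/(2-r_n)$, the Cauchy--Schwarz inequality gives $\psi_j^2\leq(\nu-1)\sum_nr_n(2-r_n)z_n^2$. This proves the first inequality in \eqref{eq5-8}. The second is another application of Cauchy--Schwarz.

For sharpness, write $\nu=1+M+r/(2-r)$ with $M\in\Zp$ and $0<r\leq1$. Take $a_n=\gamma$ for $n<M$, $a_M=r\gamma$, and $a_n=0$ for $n>M$. Let $\lambda_n\equiv\gamma$ and $\mu_n=\mu\downarrow0$ for $n\geq1$. Then $C_0$ converges in law to a sum of independent variables: $M$ exponentials of rate $\gamma$, one exponential of rate $(2-r)\gamma$, and a last exponential of rate $\gamma$ that is present with probability $q=1/(2-r)$. The moments converge as well, because $\sup_nP(C_n>1)$ is bounded away from $1$ uniformly in $\mu\leq1$. The limit has mean $(M+2q)/\gamma=\nu/\gamma$ and variance $(M+2q)/\gamma^2=\nu/\gamma^2$.

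For multi-type catastrophes, $\nu\leq1+\sum_n\alpha_n/\gamma=2$. The example with $M=0$ and $r=1$ is realized by the one-type model and has $\nu=2$.
\end{proof}

We end by applying Sections 4 and 5 to the model of Li~\cite{L2024}.

\begin{corollary}\label{cor5.2}
Let $(\alpha_k)=(\alpha,\beta,0,\dots)$ with $\gamma=\alpha+\beta>0$. If $\alpha<\lambda_0$, put
\[
B=\alpha+\frac{\beta(\lambda_0-\alpha)}{\mu_1},\qquad
\delta=\lambda_0-\alpha-B\sum_{k\geq1}\frac{\mu_1\cdots\mu_k}{\lambda_1\cdots\lambda_k}\in[-\infty,\infty).
\]
If $\alpha\geq\lambda_0$, put $\delta=-\infty$.

{\rm(i)} If $\delta<0$, then $\theta>0$ and Theorem~\ref{th4.2}{\rm(i)} applies. If $\delta=0$, Theorem~\ref{th4.2}{\rm(iii)} applies. If $\delta>0$, then $P(C_j>t)\sim(\lambda_0u_j/\delta)e^{-\gamma t}$.

{\rm(ii)} If $\delta\geq0$, then for all $j$ and $t$,
\[
P(C_j>t)\leq e^{-\gamma t}\Big(1+\max(\alpha,\beta)\,t+\frac{\alpha\beta t^2}2\Big).
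\]
For $\alpha\geq\beta$, no smaller bound holds for all birth and death rates with $\delta\geq0$.

{\rm(iii)} For every value of $\delta$,
\[
\Var(C_j)\geq\Big(1+\frac{\alpha}{\alpha+2\beta}+\frac{\beta}{\beta+2\alpha}\Big)^{-1}(E[C_j])^2 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq4-2}, $u_1=1-\alpha/\lambda_0$. Thus $u_1<0$ if $\alpha>\lambda_0$, and $u_2<0$ if $\alpha=\lambda_0$. If $\alpha<\lambda_0$, the right side of \eqref{eq4-2} equals $B>0$ for every $n\geq1$, so
\[
\lambda_0u_n=\lambda_0-\alpha-B\sum_{k=1}^{n-1}\frac{\mu_1\cdots\mu_k}{\lambda_1\cdots\lambda_k}\ \downarrow\ \delta .
\]
Hence $(u_n)$ changes sign exactly when $\delta<0$, and otherwise $u_\infty=\delta/\lambda_0$. The assertions follow from Theorems~\ref{th4.2}, \ref{th5.1} and \ref{th5.2}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AS1987} Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. \emph{Stoch. Models} \textbf{3}, 467--473.
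\bibitem{A1991} Anderson, W. J. (1991). \emph{Continuous-Time Markov Chains}. Springer, New York.
\bibitem{BGR1982} Brockwell, P. J., Gani, J. and Resnick, S. I. (1982). Birth, immigration and catastrophe processes. \emph{Adv. Appl. Prob.} \textbf{14}, 709--731.
\bibitem{B2015} Bulinskaya, E. Vl. (2015). Classification of catalytic branching processes and structure of the criticality set. arXiv:1502.04242.
\bibitem{C1978} Chihara, T. S. (1978). \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach, New York.
\bibitem{CD2006} Coolen-Schrijner, P. and van Doorn, E. A. (2006). Quasi-stationary distributions for birth-death processes with killing. \emph{J. Appl. Math. Stoch. Anal.}, Article ID 84640.
\bibitem{DGNR2008} Di Crescenzo, A., Giorno, V., Nobile, A. G. and Ricciardi, L. M. (2008). A note on birth-death processes with catastrophes. \emph{Statist. Probab. Lett.} \textbf{78}, 2248--2257.
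\bibitem{D2012} van Doorn, E. A. (2012). Conditions for the existence of quasi-stationary distributions for birth-death processes with killing. \emph{Stoch. Process. Appl.} \textbf{122}, 2400--2410.
\bibitem{EF2003} Economou, A. and Fakinos, D. (2003). A continuous-time Markov chain under the influence of a regulating point process and applications in stochastic models with catastrophes. \emph{European J. Oper. Res.} \textbf{149}, 625--640.
\bibitem{FM2024} Fang, Z.-K. and Mao, Y.-H. (2024). Quasi-stationary distributions for single death processes with killing. arXiv:2408.05662.
\bibitem{HHHT2019} He, Q.-M., Horv\'ath, G., Horv\'ath, I. and Telek, M. (2019). Moment bounds of PH distributions with infinite or finite support based on the steepest increase property. \emph{Adv. Appl. Prob.} \textbf{51}, 168--183.
\bibitem{HCY2021} Hsiau, S.-R., Chen, M.-R. and Yao, Y.-C. (2021). Stochastic ordering for birth-death processes with killing. \emph{J. Appl. Prob.} \textbf{58}, doi:10.1017/jpr.2021.1.
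\bibitem{JP1951} Jost, R. and Pais, A. (1951). On the scattering of a particle by a static potential. \emph{Phys. Rev.} \textbf{82}, 840--851.
\bibitem{KP2026} Kataria, K. K. and Pote, R. B. (2026). On time-changed birth-death processes with catastrophes. arXiv:2602.07500.
\bibitem{KL2012} Keller, M. and Lenz, D. (2012). Dirichlet forms and stochastic completeness of graphs and subgraphs. \emph{J. Reine Angew. Math.} \textbf{666}, 189--223.
\bibitem{L2024} Li, J. (2024). Birth-death processes with two-type catastrophes. arXiv:2404.04984.
\bibitem{LZ2017} Li, J. and Zhang, L. (2017). $M^X/M/c$ queue with catastrophes and state-dependent control at idle time. \emph{Front. Math. China} \textbf{12}, 1427--1439; arXiv:1512.05033.
\bibitem{O1991} O'Cinneide, C. A. (1991). Phase-type distributions and majorization. \emph{Ann. Appl. Probab.} \textbf{1}, 219--227.
\bibitem{P1997} Pakes, A. G. (1997). Killing and resurrection of Markov processes. \emph{Stoch. Models} \textbf{13}, 255--269.
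\end{thebibliography}

\end{document}
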